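# The Minimax Cost of Learning to Track Without Escape in Fully Actuated Stochastic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers based on function approximation require the state to stay in a compact set, and persistent noise drives the state out of that set. This paper determines the cost of learning the dynamics while preventing escape. The system is $n$-dimensional, control-affine and fully actuated, on a smooth bounded domain. The state is measured continuously, the input is unrestricted, and the tracking cost is quadratic. The drift and the uniformly elliptic diffusion matrix are time-invariant and unknown, with known Hölder bounds of orders $\beta\ge1$ and $\beta+2$. A controller is constructed whose infinite-horizon escape risk is zero. Its regret against the best escape-free controller that knows the model is at most of order $\log^2T$ for $n=1$, $T^{(n-1)/(2\beta+n+2)}$ for $2\le n<2\beta+4$, $\sqrt T\log T$ for $n=2\beta+4$, and $T^{(n-2)/(2\beta+n)}$ for larger $n$. A matching minimax lower bound holds for all controllers whose escape risk is at most a fixed $\vartheta<1$, even if the diffusion is known. For $n<2\beta+4$, the rate is set by a thin layer at the boundary.

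## I. Introduction

Learning-based controllers approximate unknown dynamics on a bounded set $\Omega$, and their guarantees end when the state leaves it. Akbari, Nino, Patil and Dixon [1] develop Lyapunov-based deep neural network (Lb-DNN) tracking controllers for a class of systems that includes
$$
{\rm d}x=\big(f(x)+g_1(x)u\big){\rm d}t+g_2(x)\,{\rm d}\omega, \tag{1}
$$
where $f$ and $g_2$ are unknown and unstructured and the noise does not vanish. They argue that such a controller should come with a bound on its *escape risk*, the probability of leaving $\Omega$. This raises the question of which escape risks are achievable during learning, and at what cost. Three difficulties arise.

- *Escape under non-vanishing noise:* The infinite-horizon bound in [1, Lemma 1], as stated in the December 2024 version, is false. For ${\rm d}z=-z\,{\rm d}t+{\rm d}\omega$, $z(0)=0$ and $V=z^2$, it gives ${\rm P}(\sup_t z^2\ge1)\le1/2$, whereas this probability is one by recurrence. Bounded inputs cannot repair this when the noise is elliptic. While $|u|\le k$, a multiple of $e^{k'x_1}$ has drift at least one on $\Omega$ for large $k'$. Hence, almost surely, the state escapes or the input is unbounded.

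- *Reliance on the model:* Singular feedback can prevent escape. Lasry and Lions [2] characterize the optimal such feedback for controlled Brownian motion. Porretta and Ricciardi [3] show that, for quadratic cost, its invariant density vanishes quadratically at the boundary. Doob transforms [4] and barrier functions [5] also give invariance. These constructions use known dynamics.

- *The cost of safe learning:* Regret of order $\sqrt T$, up to logarithms, is known for constrained linear systems [6], [7], and episodic nonlinear problems are treated in [8]. Saligrama [9] shows that regret can be linear when safety caps the available information. Sublinear regret is known for nonparametric reflection control [10], [11], and logarithmic regret for a scalar problem with an unknown parameter [12]. These works do not give a minimax rate for nonparametric dynamics under a pathwise state constraint.

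In this paper, that rate is determined for (1) under Assumptions 1–3 below. Define
$$
\Psi(T)\triangleq\begin{cases}\log^2T,&n=1,\\ T^{\frac{n-1}{2\beta+n+2}},&2\le n<2\beta+4,\\ T^{1/2}\log T,&n=2\beta+4,\\ T^{\frac{n-2}{2\beta+n}},&n>2\beta+4.\end{cases}
$$
The main contributions are as follows.

1. One controller, which knows neither $f$, $g_2$ nor the horizon, has zero escape risk and regret $O(\Psi(T))$ (Theorem 1).
2. Every controller with escape risk at most $\vartheta<1$ has worst-case regret at least $c_\vartheta\Psi(T)$ for large $T$ (Theorem 2). The bound covers Lb-DNNs and every other architecture. Thus, accepting a fixed escape risk does not improve the order of the regret.
3. If the diffusion is known and the drift is known in any fixed neighborhood of the boundary, the regret has strictly smaller order for $n\le2\beta+4$ (Section VI).

The mechanism is as follows. At distance $d$ from the boundary, an optimally controlled state has density of order $d^2$, and the value function has gradient of order $1/d$. A drift error of size $h^\beta$ on a ball of radius $h$ cannot be reliably detected when $Td^2h^{2\beta+n}\approx1$, and it then costs about $(h/d)^2$. When $d\approx h$, there are about $h^{1-n}$ such balls, each with a cost of order one.

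Several ideas are adapted from other settings. These are the Li–Yau gradient estimate [13], Wu's deviation inequality [14], the quadratic suboptimality of certainty equivalence [15], and the principle that low regret limits exploration [16]. Related statistical rates occur for degenerate designs [17] and in negative-order norms [18]. Hypercube lower bounds are classical [19].

## II. Notation

Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, with smooth boundary. Fix $\delta\in\mathcal C^\infty(\overline\Omega)$ with $0<\delta\le1/2$ in $\Omega$, equal to the distance to $\partial\Omega$ near $\partial\Omega$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and $A:B\triangleq{\rm tr}(A^\top B)$. The $L^2(\Omega)$ norm is $\|\cdot\|_2$, and $\|\cdot\|_{-1}$ is the norm dual to $\|\nabla\phi\|_2$ on $H_0^1(\Omega)$. For a density $\rho$, let $\rho(\phi)\triangleq\int\phi\rho\,{\rm d}x$.

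The bound $\|\phi\|_{\mathcal C^\beta}\le L$ is understood entrywise on $\mathbb R^n$. It means that derivatives of order less than $\beta$ are bounded by $L$, and that those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Constants $c,C>0$ may change between lines and depend only on the known data of Section III. The symbol $\asymp$ denotes equality up to such constants.

Hardy's inequality and the weighted Poincaré inequality [20] state that
$$
\|\phi/\delta\|_2\le C\|\nabla\phi\|_2\quad(\phi\in H_0^1),\qquad
\|\phi-\rho(\phi)\|_2\le C\|\delta\nabla\phi\|_2\quad(\phi\in L^2\cap H^1_{\rm loc}), \tag{2}
$$
where $\rho\le C$ is any probability density. The Green function of the Dirichlet Laplacian satisfies [21]
$$
\mathcal G(x,x')\le C\delta(x),\qquad C\log\Big(1+\frac{\delta(x)\delta(x')}{|x-x'|^2}\Big),\qquad C|x-x'|^{2-n} \tag{3}
$$
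for $n=1$, $n=2$ and $n\ge3$, respectively.

Let ${\rm P},{\rm P}'$ be the laws of two closed-loop systems with the same initial state and the same uniformly elliptic diffusion matrix. Let $A$ be an event determined by a bounded stopping time $\sigma$. Suppose that on $A$ the two drifts, evaluated along the same path, differ by at most $\sqrt K$ in $L^2(0,\sigma)$. Then
$$
{\rm P}(A)\le e^{CK}\,{\rm P}'(A)^{1/2}. \tag{4}
$$
Indeed, the Girsanov density, stopped when the integrated squared difference exceeds $K$, has second moment at most $e^{CK}$, and the Cauchy–Schwarz inequality applies.

Standard parabolic estimates [22], [23] are used only on compact subsets of $\Omega$, or after rescaling a cylinder whose radius is comparable to $\delta$.

## III. Dynamics and Control Objective

Consider (1) with $x(0)=x_0\in\Omega$, where $\omega$ is a standard Wiener process. Let $a\triangleq g_2g_2^\top$, and call $(f,a)$ the *plant*.

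**Assumption 1.** The matrix $g_1$ is known, smooth, and of full row rank on $\overline\Omega$.

**Assumption 2.** The desired trajectory $x_d:\mathbb R_{\ge0}\to\mathbb R^n$ is known in advance, bounded and Lipschitz.

**Assumption 3.** For known $\beta\ge1$ and $L\ge1$, the plant belongs to
$$
\mathcal P\triangleq\big\{(f,a):\ \|f\|_{\mathcal C^\beta}\le L,\ \ \|a\|_{\mathcal C^{\beta+2}}\le L,\ \ a=a^\top\ge L^{-1}I\big\}.
$$

Unlike in [1], the noise is assumed to be elliptic and time-invariant. No matching condition between $g_1$ and $g_2$ is imposed.

Let $\tau$ be the exit time from $\Omega$. A *controller* is a progressively measurable functional of the state path and of an independent random variable. For each plant to which it is applied, (1) must have a weak solution up to $\tau$, unique in law, with $\int_0^{\tau\wedge T}|u|^2{\rm d}t<\infty$ almost surely for every $T$. The running cost is $\ell\triangleq|x-x_d|^2+\frac12|u|^2$.

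**Definition 1.** The *escape risk* up to time $T$ is ${\rm P}(\tau\le T)$. For a given plant, let $J^*(t)$ be the infimum of ${\rm E}\int_0^t\ell\,{\rm d}s$ over controllers that know the plant and have zero escape risk up to time $t$. The *regret* is
$$
R_T\triangleq{\rm E}\Big[\int_0^{\tau\wedge T}\ell\,{\rm d}t-J^*(\tau\wedge T)\Big].
$$

For zero escape risk, this is the usual excess cost. No penalty is charged for escape, which strengthens the lower bound. The objective is to minimize $\sup_{\mathcal P}R_T$ subject to a bound on the escape risk.

## IV. Control Design

### A. Model-Based Feedback

Define
$$
H[v]\triangleq\tfrac12a:\nabla^2v+f\cdot\nabla v-\tfrac12|g_1^\top\nabla v|^2+|x-x_d(t)|^2,\qquad
\kappa_a\triangleq\zeta_0\frac{\nabla\delta^\top a\nabla\delta}{|g_1^\top\nabla\delta|^2},
$$
where $\zeta_0\ge0$ is a fixed smooth cutoff, equal to one near $\partial\Omega$ and supported where $|\nabla\delta|=1$.

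**Lemma 1.** *There is $\alpha\in(0,1/2]$ such that every plant in $\mathcal P$ admits a continuous function $\lambda(t)$ and a nonnegative $v\in\mathcal C^{1,2}(\mathbb R_{\ge0}\times\Omega)$ with $\partial_tv+H[v]=\lambda(t)$. Moreover, $y\triangleq v+\kappa_a\log\delta$ satisfies*
$$
|\lambda|+|y|\le C,\qquad \delta|\nabla y|+\delta^2|\nabla^2y|\le C\delta^\alpha .
$$

*Proof:* See Appendix.

Fix one such solution for each plant. The *oracle feedback* $u^*\triangleq-g_1^\top\nabla v$ has the form
$$
u=g_1^\top\Big(\kappa_a\frac{\nabla\delta}{\delta}+\pi(t,x)\Big),\qquad |\pi|+\delta|\nabla\pi|\le C_1\delta^{\alpha-1}, \tag{5}
$$
with $\pi=\log\delta\,\nabla\kappa_a-\nabla y$ and with $C_1$ uniform over $\mathcal P$.

**Definition 2.** A feedback is *confining* for $(f,a)$ if it has the form (5), with $\pi$ continuous and locally Lipschitz in $x$.

### B. Adaptive Update Law

The model is updated from data on a time window $I$ of large length $S$. Let
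$$
h_0\triangleq S^{-1/(2\beta+n+2)},\qquad h(d)\triangleq(Sd^2)^{-1/(2\beta+n)},
$$
so that $h(h_0)=h_0$. Take each cube of a grid of mesh $h_0$ that lies in $\Omega$ at a distance $d\ge h_0$ from $\partial\Omega$. Split it into equal cubes $Q$ of side $h_Q\in[h(d)/2,h(d)]$, and set $d_Q\triangleq d$. Attach each remaining point of $\Omega$ to a nearest small cube.

The resulting cells, still denoted by $Q$, have diameter at most $Ch_Q$, and $\delta\asymp d_Q$ on the original cube. Since $\partial\Omega$ is smooth, a cell that has been enlarged satisfies $h_Q\asymp d_Q\asymp h_0$.

Let $x_Q$ be the center of the cube. Let $p_Q$ be the vector of monomials in $(x-x_Q)/h_Q$ of degree at most $\lceil\beta\rceil$, set to zero outside $Q$. The least-squares weights are
$$
\hat G_Q\triangleq\frac1S\int_Ip_Qp_Q^\top{\rm d}t,\qquad
\hat\theta_Q\triangleq\hat G_Q^{-1}\frac1S\int_Ip_Q\,({\rm d}x-g_1u\,{\rm d}t)^\top. \tag{6}
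$$
The weight $\hat\theta_Q$ is set to zero if $\hat G_Q$ is singular or $|\hat\theta_Q|>\bar\theta$, where $\bar\theta$ is a constant fixed in the proof of Lemma 5. Let $\bar f\triangleq\sum_Q\hat\theta_Q^\top p_Q$.

The matrix $a(x(t))$ is the left derivative of the quadratic variation of $x$, so it is available to the controller. Quadratic variations and stochastic integrals are taken in plant-independent versions [24], after approximating $p_Q$ in $L^2$ by continuous functions.

Fix a finite $1/S$-net of $\mathcal P$ in the supremum norm on $\overline\Omega$. The updated model is
$$
(\hat f,\hat a)\in\arg\min\Big\{\|\hat f-\bar f\|_{-1}:\ (\hat f,\hat a)\text{ in the net},\ \ \sup_{t\in I}|\hat a(x(t))-a(x(t))|\le1/S\Big\}. \tag{7}
$$
The net point nearest to the true plant is feasible. Ties are broken in a fixed order.

### C. Controller and Closed-Loop System

Let $\hat\pi$ be the function in (5) associated with the oracle feedback of the current model $(\hat f,\hat a)$. The control input is
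$$
\hat u\triangleq g_1^\top\Big(\kappa_a\frac{\nabla\delta}{\delta}+\hat\pi(t,x)\Big). \tag{8}
$$
The first term uses only the measured value $a(x(t))$. Therefore, (8) is confining for the true plant, whatever the model error.

The controller runs in epochs $k\ge k_0$, where $k_0$ is a large constant. It starts at $t_{k_0}=0$ with any model in $\mathcal P$. Epoch $k$ collects data on $I_k\triangleq[t_k+1,t_k+1+2^k]$. It ends at the first time $t_{k+1}\ge t_k+1+2^k$ at which the state lies in the compact set $\mathcal K$ of Lemma 2. The model is then updated by (6)–(7) with $I=I_k$.

## V. Stability and Regret Analysis

The first lemma of this section describes a closed loop under confining feedback. Its starting time is arbitrary and is relabeled as zero.

**Lemma 2.** *There is a compact set $\mathcal K\subset\Omega$ containing $x_0$ such that the following hold for every plant in $\mathcal P$, every confining feedback, and every initial state in $\mathcal K$.*

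*(i) Almost surely, $\tau=\infty$. If $t\ge1$ and $t^+$ is the first time at or after $t$ with $x\in\mathcal K$, then ${\rm E}\int_{[0,1]\cup[t,t^+]}\delta^{-2}{\rm d}s\le C$.*

*(ii) For $t\ge1$, the density $\rho_t$ of $x(t)$ satisfies $\rho_t\asymp\delta^2$ and $|\nabla\rho_t|\le C\delta$.*

*(iii) Let $0<d\le1$, and let $F(t,x)$ vanish where $\delta>d$, with $|F|\le cd^{-2}$. For $1\le s_1<s_2$,*
$$
{\rm E}\exp\int_{s_1}^{s_2}\big(F(t,x(t))-\rho_t(F)\big){\rm d}t\le\exp\Big(Cd^2\int_{s_1}^{s_2}\rho_t(F^2)\,{\rm d}t\Big). \tag{9}
$$

*Proof:* See Appendix.

The next lemma relates regret to the deviation from the oracle feedback.

**Lemma 3.** *For every plant in $\mathcal P$, every controller, $T\ge2$, and stopping times $\sigma_1\le\sigma_2\le\tau\wedge T$,*
$$
{\rm E}\int_{\sigma_1}^{\sigma_2}(\ell-\lambda){\rm d}t\ge-C\log T,\qquad
R_T={\rm E}\int_0^{\tau\wedge T}(\ell-\lambda){\rm d}t+O(\log T). \tag{10}
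$$
*If the state stays in a fixed compact subset of $\Omega$ up to a bounded stopping time $\sigma$, then*
$$
{\rm E}\int_0^\sigma(\ell-\lambda){\rm d}t=\tfrac12{\rm E}\int_0^\sigma|u-u^*|^2{\rm d}t+v(0,x_0)-{\rm E}\,v(\sigma,x(\sigma)). \tag{11}
$$

*Proof:* See Appendix.

For a plant $(f,a)$ and a model $(\hat f,\hat a)$ in $\mathcal P$, define
$$
\tilde v\triangleq\hat v-v,\qquad \Delta^2\triangleq\|\hat f-f\|_{-1}^2+\|\hat a-a\|_2^2 .
$$
Let $\bar{\mathcal L}$ be the generator of the plant under the confining feedback $(\hat u+u^*)/2$. Subtracting the two equations of Lemma 1 yields
$$
(\partial_t+\bar{\mathcal L})\tilde v=\hat\lambda-\lambda-(\hat f-f)\cdot\nabla\hat v+O\big(|\hat a-a|\,\delta^{-2}\big). \tag{12}
$$

**Lemma 4.** *For all $t\ge1$,*
$$
\inf_{k\in\mathbb R}\|\delta(\tilde v(t,\cdot)-k)\|_2^2+\int_t^{t+1}\big(\|\delta\nabla\tilde v\|_2^2+\|\delta(\hat u-u^*)\|_2^2\big){\rm d}s\le C\Delta^2 .
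$$

*Proof:* See Appendix.

Let $\nu_Q$ equal $h_Qd_Q$ for $n=1$, $h_Q^2\log(2d_Q/h_Q)$ for $n=2$, and $h_Q^2$ for $n\ge3$. Define $\Gamma(S)\triangleq\sum_Q\nu_Q/d_Q^2$.

**Lemma 5.** *Conditionally on the history at the start of an epoch with window length $S$, the model produced by that epoch satisfies ${\rm E}\Delta^2\le C\,\Gamma(S)/S$.*

*Proof:* See Appendix.

The following two theorems are the main results.

**Theorem 1.** *Let Assumptions 1–3 hold. For every plant in $\mathcal P$, the controller (6)–(8) satisfies*
$$
{\rm P}(\tau<\infty)=0,\qquad R_T\le C\,\Psi(T)\quad\text{for all }T\ge2 .
$$

*Proof:* Each epoch starts in $\mathcal K$ and uses a confining feedback. By Lemma 2(i), each epoch ends in finite time without escape. Since $t_k\to\infty$, the first claim follows.

Let $\Delta_k$ be the error of the model used in epoch $k$. Outside $I_k$, use $|\hat u-u^*|\le C/\delta$ and Lemma 2(i). On $I_k$, use Lemmas 2(ii) and 4. Together with Lemma 5, this gives
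$$
{\rm E}\int_{t_k}^{t_{k+1}}|\hat u-u^*|^2{\rm d}t\le C+C2^k\,{\rm E}\Delta_k^2\le C+C\,\Gamma(2^{k-1})
$$
for $k>k_0$. The first epoch contributes at most $C$. Epoch $k>k_0$ can start before $T$ only if $2^{k-1}\le T$. Applying (11) with localization and $v\ge0$, and then (10), yields
$$
R_T\le C\log T+C\sum_{2^{k_0}\le2^k\le T}\Gamma(2^k). \tag{13}
$$

At most $Cd\,h(d)^{-n}$ cells have $d_Q\in[d,2d]$. Sum over the depths $d=2^jh_0\le C$, $j\ge0$. For $n=1$, each depth contributes at most $C$, so $\Gamma(S)\le C\log S$. For $n\ge2$,
$$
\sum_d\frac{h(d)^{2-n}}{d}=h_0^{1-n}\sum_j2^{\,j\frac{n-2\beta-4}{2\beta+n}}\asymp\Psi(S). \tag{14}
$$
This bounds $\Gamma(S)$, up to a constant, for $n\ge3$. For $n=2$, the $j$th term has an additional factor $C(1+j)$, which does not change the order. Substituting into (13) completes the proof. ∎

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $\vartheta\in[0,1)$ and $a$ with $(0,a)\in\mathcal P$. There are $c_\vartheta>0$ and $T_\vartheta$ with the following property. Let $T\ge T_\vartheta$, and consider any controller, possibly depending on $T$ and $a$, such that ${\rm P}(\tau\le T)\le\vartheta$ for every $f$ with $(f,a)\in\mathcal P$. Then, for some such $f$,*
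$$
R_T\ge c_\vartheta\,\Psi(T).
$$
*Consequently, the minimax regret over $\mathcal P$ has order $\Psi(T)$ for every fixed escape risk $\vartheta\in[0,1)$.*

*Proof:* Write $\Psi=\Psi(T)$. Suppose that $R_T\le\eta^2\Psi$ for all these plants, where $\eta>0$ is small and depends only on $\vartheta$ and the known data. All $o(1)$ terms are uniform as $T\to\infty$.

*Step 1: The controller stays close to the oracle with positive probability.* Let $M\triangleq\eta\Psi$. Let $\sigma$ be the first time at which $\delta(x)\le e^{-M}$, and set $\sigma'\triangleq\sigma\wedge(T/2)$. Define
$$
Z\triangleq\int_0^{\sigma'}|u-u^*|^2{\rm d}t,\qquad Y\triangleq\int_{\sigma'}^{(\sigma'+1)\wedge\tau}|u|^2{\rm d}t .
$$
Consider any stopping interval in $[0,\tau\wedge T]$. Applying (10) to the intervals before and after it shows that the expected integral of $\ell-\lambda$ over it is at most $R_T+C\log T\le2\eta^2\Psi$. Since $v\le CM$ up to time $\sigma'$, this bound and (11) give
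$$
{\rm E}Z\le C\eta\Psi,\qquad {\rm E}Y\le C\eta M. \tag{15}
$$

With $u=0$, the mean exit time from a point $x$ is at most $C\delta(x)$, by the boundary Lipschitz estimate for the Dirichlet problem. Compare the controller with one that is switched off at time $\sigma$. For a small constant $c_0$, (4) gives
$$
{\rm P}(\sigma\le T/2,\ \tau>\sigma+1,\ Y\le c_0M)\le Ce^{Cc_0M-M/2}=o(1).
$$
By (15) and Markov's inequality, the event $\mathcal E\triangleq\{\sigma>T/2,\ Z\le\Psi\}$ therefore satisfies
$$
{\rm P}(\mathcal E)\ge1-\vartheta-C\eta-o(1)\ge\tfrac34(1-\vartheta). \tag{16}
$$

*Step 2: A random drift.* Let $d_*$ be a small constant. For dyadic $d\le d_*$, define the layer $\Lambda_d\triangleq\{d<\delta<2d\}$. Select depths $d$, radii $h\le d/4$, and times $t$ as follows.

- For $n\ge2$, take $d\ge4T^{-1/(2\beta+n+2)}$, $h=(Td^2)^{-1/(2\beta+n)}$, and $t=T/4$.
- For $n=1$, take $d\ge T^{-1/(8\beta+12)}$, $h=d/N_0$, and all dyadic $t\in[T^{1/2},T/4]$. The large constant $N_0$ depends on $\vartheta$.

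Each set $[t,2t)\times\Lambda_d$ is called a *block*. The blocks are disjoint. Place $N\asymp dh^{-n}$ disjoint balls $B_h(x_j)$ in each layer. For large $N_0$ and $T$, every block satisfies
$$
td^2h^{2\beta+n}\ge\tfrac14,\qquad \Psi+N=o(td),\qquad e^{-N/32}\le\tfrac14(1-\vartheta). \tag{17}
$$
For $n\ge2$, the middle relation follows from $td\ge T^{1-1/(2\beta+n+2)}$ and $N/(td)\asymp d^2h^{2\beta}$. For $n=1$, it follows from $td\ge T^{9/20}$.

Fix a nonzero $\chi\in\mathcal C_c^\infty(B_1)$ with $\int\chi=0$, and let $\chi_j(x)\triangleq\chi((x-x_j)/h)$. Summing over all balls in all layers, define
$$
f\triangleq\epsilon_0\sum_j\theta_j\,h^\beta\,\chi_j\,\nabla\delta(x_j),
$$
where each $\theta_j\in[0,1]$ has $\lceil\log_2T\rceil$ binary digits. All digits are independent and fair. For a small constant $\epsilon_0$, every such plant lies in $\mathcal P$.

Fix a block. By (17), there is a digit position $k\ge1$ with $\frac1{16}\le4^{-k}td^2h^{2\beta+n}<\frac14$. Condition on all digits except the $k$th digits of this layer, which form a vector $\iota\in\{0,1\}^N$. Write $f_\iota$, $v_\iota$, $u_\iota^*$ and ${\rm P}_\iota$ for the corresponding objects. The amplitude $\mu\triangleq\epsilon_02^{-k}h^\beta$ satisfies
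$$
\mu^2td^3\asymp\epsilon_0^2N. \tag{18}
$$
The constants $c,C$ below do not depend on $\epsilon_0$ or $N_0$.

*Step 3: Distant digit vectors require different inputs.* Suppose that $\iota$ and $\iota'$ differ on a set $J$ of at least $N/4$ indices. Then $f_{\iota'}-f_\iota=\mu\sum_J\pm\chi_j\nabla\delta(x_j)$. Since $\int\chi_j=0$, the Poincaré inequality on each ball gives $\|f_{\iota'}-f_\iota\|_{-1}^2\le C\mu^2h^2d$. For $\tilde v=v_{\iota'}-v_\iota$, Lemma 4 yields
$$
\int_t^{2t}\!\!\int_{\Lambda_d}|\nabla\tilde v|^2\le C\,td\,\Big(\frac{\mu h}d\Big)^2,\qquad
\inf_{k'\in\mathbb R}\|\tilde v(s,\cdot)-k'\|_{L^2(\Lambda_d)}\le\frac{C\mu h}{\sqrt d}\quad(s\ge1). \tag{19}
$$

Multiply (12) by $\phi\triangleq\sum_J\pm\chi_j$, with the same signs, and integrate over the block. The term $\hat\lambda-\lambda$ disappears because $\int\phi=0$, and the last term vanishes because $\hat a=a$. By Lemma 1, $-\nabla\delta(x_j)\cdot\nabla v_{\iota'}\ge c/d$ on $B_h(x_j)$ when $d_*$ is small. Hence the right side is at least $c\mu t$.

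On the left side, the time derivative contributes at most $C\mu h$, by (19). After one integration by parts, the other terms contribute at most $Ch^{-1}\iint|\nabla\tilde v|$. For large $T$, it follows that
$$
\int_t^{2t}\!\!\int_{\Lambda_d}|\nabla\tilde v|\ge c\,td\,\frac{\mu h}d .
$$
The block has measure comparable to $td$. By (19) and the Paley–Zygmund inequality, it contains a set $\Sigma_{\iota\iota'}$ of measure at least $ctd$ on which
$$
|u_\iota^*-u_{\iota'}^*|=|g_1^\top\nabla\tilde v|\ge c\mu h/d. \tag{20}
$$

*Step 4: The controller can neither oversample the layer nor avoid these sets.* Let $\mathcal O$ be the event that all of the following hold:

- $\tau>2t$;
- the state spends at most $Ctd^3$ units of time in $\Lambda_d$ before time $2t$;
- $(s,x(s))$ spends at least $ctd^3$ units of time in each of the at most $4^N$ sets $\Sigma_{\iota\iota'}$.

This event does not depend on the true value of $\iota$.

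Under any oracle closed loop, Lemma 2(ii) shows that these occupation times, counted from time one, have means comparable to $td^3$. The interval $[0,1]$ is absorbed because $td^3\ge1/4$. Apply (9) and Markov's inequality with $F$ equal to $\pm c'd^{-2}$ times the relevant indicator, for small $c'$. For suitable constants in the definition of $\mathcal O$, its complement has oracle probability at most $(4^N+1)e^{-ctd}$. Since $Z\le\Psi$ on $\mathcal E$, (4) and (17) give
$$
{\rm P}_\iota(\mathcal E\setminus\mathcal O)\le e^{C\Psi}\big((4^N+1)e^{-ctd}\big)^{1/2}=o(1). \tag{21}
$$

*Step 5: The digits cannot be identified.* Define
$$
Z_\iota\triangleq\int_t^{2t}\mathbf 1_{\{s<\tau,\ x(s)\in\Lambda_d\}}|u-u_\iota^*|^2{\rm d}s,\qquad z\triangleq c\,\epsilon_0^2\,\frac{h^{2-n}}d .
$$
For small $c$, (18) and (20) show that $Z_\iota+Z_{\iota'}\ge2z$ on $\mathcal O$ whenever $\iota$ and $\iota'$ differ in at least $N/4$ places.

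Let $A_\iota\triangleq\mathcal O\cap\{Z_\iota<z\}$. For any outcome, the vectors $\iota$ for which $A_\iota$ occurs lie in a Hamming ball of radius $N/4$. By Hoeffding's inequality, $\sum_\iota\mathbf 1_{A_\iota}\le2^Ne^{-N/8}$.

On $\mathcal O$, (18) gives $\int_0^{2t}|f_\iota-f_0|^2{\rm d}s\le C\epsilon_0^2N$. Applying (4) and Jensen's inequality yields
$$
2^{-N}\sum_\iota{\rm P}_\iota(A_\iota)\le e^{C\epsilon_0^2N}\Big(2^{-N}\sum_\iota{\rm P}_0(A_\iota)\Big)^{1/2}\le e^{-N/32},
$$
provided $\epsilon_0$ is small.

Combine this with (16), (17) and (21), and average over the remaining digits. With probability at least $(1-\vartheta)/4$, the event $\mathcal E$ occurs and the block contributes at least $z$ to $Z$. Summing over the disjoint blocks, the average of ${\rm E}Z$ over the random drift is at least
$$
\frac{1-\vartheta}4\sum_{\rm blocks}z\ge c_\vartheta'\Psi .
$$
For $n\ge2$, the last inequality is (14). For $n=1$, there are at least $c\log^2T$ blocks, each with $z=c\epsilon_0^2/N_0$. The constant $c_\vartheta'$ does not depend on $\eta$, so this contradicts (15) for small $\eta$. ∎

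## VI. The Role of the Boundary

Suppose that $a$ is known and that $f$ is known on $\{\delta<d_0\}$ for some fixed $d_0>0$. Use only models with $\hat a=a$, and set $\bar f=f$ on the cells contained in that collar. The proof of Lemma 5 then applies with $\Gamma$ summed over the remaining cells, whose depths are bounded below. By (13), the escape-free regret becomes $O(\log T)$ for $n=1$, $O(\log^2T)$ for $n=2$, and $O(T^{(n-2)/(2\beta+n)})$ for $n\ge3$. The constants now depend on $d_0$.

For Lipschitz drifts ($\beta=1$) and known diffusion, the comparison is as follows.

| $n$ | Minimax order | Upper bound when $f$ is known near $\partial\Omega$ |
|---|---|---|
| 1 | $\log^2T$ | $\log T$ |
| 2 | $T^{1/6}$ | $\log^2T$ |
| 3 | $T^{2/7}$ | $T^{1/5}$ |
| 5 | $T^{4/9}$ | $T^{3/7}$ |
| 6 | $T^{1/2}\log T$ | $T^{1/2}$ |

In the plane, uncertainty in an arbitrarily thin collar raises the regret from polylogarithmic to polynomial.

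## VII. Conclusion

For fully actuated systems with Hölder coefficients and elliptic, time-invariant noise, learning to track without escape has minimax regret of order $\Psi(T)$. This order is attained with zero escape risk and cannot be improved by accepting a fixed risk below one. The controller sets its singular gain from the measured noise and uses an approximator that becomes coarser toward the boundary.

The construction requires exact continuous measurements and an unrestricted input, and no claim of computational efficiency is made. Degenerate noise and an unknown time-varying covariance, both allowed in [1], are not covered.

## Appendix

Let $\mathcal L$ be the generator under a feedback of the form (5), and let $\mathcal L^*$ be its formal adjoint. Near $\partial\Omega$, set $a_\perp\triangleq\nabla\delta^\top a\nabla\delta=\kappa_a|g_1^\top\nabla\delta|^2$. The normal drift is $a_\perp/\delta+O(\delta^{\alpha-1})$. Direct differentiation gives
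$$
\begin{aligned}
\mathcal L\delta^\gamma&=\big[\tfrac12a_\perp\gamma(\gamma+1)+O(\delta^\alpha)\big]\delta^{\gamma-2},\qquad
\mathcal L\log\delta=\big[\tfrac12a_\perp+O(\delta^\alpha)\big]\delta^{-2},\\
\mathcal L^*\delta^\gamma&=\big[\tfrac12a_\perp(\gamma-1)(\gamma-2)+O(\delta^\alpha)\big]\delta^{\gamma-2}.
\end{aligned} \tag{22}
$$

### Proof of Lemma 1

Extend $x_d$ as a constant to negative times, and mollify $f$, $a$ and $x_d$. All estimates below are uniform in the mollification.

*Step 1: A finite horizon.* Let $v_0\triangleq-\kappa_a\log\delta$. By the choice of $\kappa_a$, the terms of order $\delta^{-2}$ in $F_0\triangleq-H[v_0]$ cancel. Thus $|F_0|+\delta|\nabla F_0|\le C\delta^{-5/4}$ and $|\partial_tF_0|\le C$.

Let $\mathcal L_0$ be the generator under the feedback $-g_1^\top\nabla v_0$. It satisfies (22) with $\alpha=1/2$. For $v=v_0+y$, the equation $\partial_tv+H[v]=0$ becomes
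$$
\partial_ty+\mathcal L_0y-\tfrac12|g_1^\top\nabla y|^2=F_0. \tag{23}
$$
For a horizon $T_1$, solve (23) on $\{t<T_1,\ \delta>\epsilon\}$ with zero terminal and lateral data [22, Ch. V]. By (22), the functions $\pm(C(1+T_1-t)-\delta^{1/2})$ are barriers. Letting $\epsilon\to0$ and using interior estimates gives a smooth solution on $\Omega$ with $|y|\le C(1+T_1-t)$.

*Step 2: An interior Harnack estimate.* Let $p\triangleq\nabla v$ and
$$
\mathbb L\triangleq\partial_t+\tfrac12a:\nabla^2+(f-g_1g_1^\top p)\cdot\nabla .
$$
Differentiating the equation gives $|\mathbb L\partial_tv|\le C$ and $\mathbb L|p|^2\ge c|\nabla^2v|^2-C(1+|p|^3)$.

Choose $c_1>0$ with $g_1g_1^\top\ge4c_1I$, and set $\Phi\triangleq c_1|p|^2-\partial_tv$. The equation implies $\frac12a:\nabla^2v\ge\Phi+\frac12c_1|p|^2-C$. Hence
$$
\mathbb L\Phi\ge c(\Phi^2+|p|^4)-C\quad\text{where }\Phi\ge0 .
$$
Let $\zeta$ be a space-time cutoff with compact support in $\{t<T_1\}\times\Omega$. At a positive maximum of $\zeta^2\Phi$, the relations $\nabla(\zeta^2\Phi)=0$ and $\mathbb L(\zeta^2\Phi)\le0$ yield
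$$
(\zeta^2\Phi)^2+(\zeta|p|)^4\le C+C\zeta^2\Phi\,(1+\zeta|p|).
$$
Young's inequality gives $\zeta^2\Phi\le C$. Thus $\partial_tv\ge c_1|\nabla v|^2-C_d$ on $\{\delta\ge d\}$ for $t\le T_1-1$. For small $d$, integration along a path of bounded speed in this set gives
$$
y(t',x')\le y(t'',x'')+C_d \tag{24}
$$
whenever $\delta(x'),\delta(x'')\ge d$, $\ 1\le t''-t'\le3$, and $t''\le T_1-1$.

*Step 3: Bounded oscillation.* Let $\phi\triangleq\delta^{1/2}+\epsilon\log\delta$ with $\epsilon>0$ small. By (22),
$$
\mathcal L_0\phi-\tfrac12|g_1^\top\nabla\phi|^2\ge c\delta^{-3/2}-C .
$$
The extrema $y_+(t)\triangleq\max_x(y+\phi)$ and $y_-(t)\triangleq\min_x(y-\phi)$ are attained at interior points $x_\pm(t)$ and are locally Lipschitz in $t$. Evaluating (23) at these points gives, for almost every $t$,
$$
\dot y_+\ge c\,\delta(x_+)^{-3/2}-C,\qquad \dot y_-\le C-c\,\delta(x_-)^{-3/2}. \tag{25}
$$
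Let $W\triangleq y_+-y_-$, fix a small constant $d$, and let $t\le T_1-4$. If $\delta(x_+)<d$ throughout $[t,t+1]$, or $\delta(x_-)<d$ throughout $[t+2,t+3]$, then (25) gives $W(t)\le W(t+3)$.

Otherwise, (24) gives $y_+(t')\le y_-(t'')+C$ for some $t'\in[t,t+1]$ and $t''\in[t+2,t+3]$. Then (25) gives $W(t)\le C$. Since $W\le C$ on $[T_1-4,T_1]$, it follows that $W\le C$ at all times. Letting $\epsilon\to0$ and using (25) again yields
$$
|y(t,x)-y(t',x')|\le C\quad\text{for }|t-t'|\le1 .
$$
For $t\le T_1-1$, the rescaled interior gradient estimate [22, Ch. V] now gives $|\nabla y|\le C/\delta$. Therefore, (23) is also a linear equation with drift $O(1/\delta)$.

*Step 4: Decay of oscillation at the boundary.* Fix $\bar x\in\partial\Omega$ and $\bar t\le T_1-2$. Let $o_r$ be the oscillation of $y$ on $\mathcal U_r\triangleq[\bar t,\bar t+r^2]\times(\Omega\cap B_r(\bar x))$. On
$$
\mathcal V\triangleq[\bar t,\bar t+r^2/4]\times\big(\{\delta<\gamma r\}\cap B_{r/2}(\bar x)\big),
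$$
define
$$
\Theta\triangleq1-8r^{-2}\big(|x-\bar x|^2+t-\bar t\big)+\big(\delta/(\gamma r)\big)^{1/2}.
$$
By (22), $(\partial_t+\mathcal L_0)\Theta\ge(c/\gamma-C)/(r\delta)\ge0$ for a small fixed $\gamma$ and all small $r$. Moreover, $\Theta\le2$ on $\mathcal V$, and $\Theta\ge1/2$ on $\mathcal U_{\gamma r}$. Also, $\Theta\le0$ where $|x-\bar x|=r/2$ or $t=\bar t+r^2/4$.

One of the functions $w=y-\inf_{\mathcal U_r}y$ and $w=\sup_{\mathcal U_r}y-y$ is at least $o_r/2$ at the point $(\bar t+r^2/2,\ \bar x+\gamma r\nabla\delta(\bar x))$. The Harnack inequality for the backward linear equation, applied along a chain in $\{\delta>\gamma r/2\}$, gives $w\ge c\,o_r-Cr^{3/4}$ on the face $\{\delta=\gamma r\}$ of $\mathcal V$.

For a large constant $k$, the function $\bar w\triangleq1-e^{-kw}$ satisfies $\bar w\asymp w$ and $(\partial_t+\mathcal L_0)\bar w\le C\delta^{-5/4}$. For small $c'$ and $r$, the function
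$$
\bar w-c'o_r\Theta+2r^{1/2}-\phi
$$
is therefore a strict supersolution in $\mathcal V$. It tends to $+\infty$ at $\partial\Omega$, and it is nonnegative on the other lateral faces and on the terminal face. Hence it is nonnegative in $\mathcal V$. Letting $\epsilon\to0$ gives
$$
o_{\gamma r}\le(1-c)\,o_r+Cr^{1/2}.
$$
Iteration yields $o_r\le Cr^\alpha$ for some $\alpha\in(0,1/2]$.

*Step 5: The limit.* Rescaled $W^{2,p}$ estimates for the linear form of (23) give $\delta|\nabla y|\le C\delta^\alpha$, together with a scaled Hölder bound on $\nabla y$. Schauder estimates then give $\delta^2|\nabla^2y|\le C\delta^\alpha$ and local compactness in $\mathcal C^{1,2}$.

Subtract $v(0,x_0)$, let $T_1\to\infty$, and remove the mollification along a subsequence. Set $\lambda(t)\triangleq-\partial_tv(t,x_0)$, which is bounded by the equation. Replacing $v$ by $v-v(t,x_0)+C$ proves the lemma. ∎

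### Proof of Lemma 2

Let $\mathcal K\triangleq\{\delta\ge2d_1\}$, with $d_1$ small enough that $x_0\in\mathcal K$ and that the signs obtained below from (22) hold outside $\mathcal K$. Then $\mathcal L(-\log\delta)\le C-c\delta^{-2}$ in $\Omega$, and $\mathcal L(-\log\delta)\le-c\delta^{-2}$ outside $\mathcal K$. Dynkin's formula gives $\tau=\infty$ and
$$
{\rm E}\int_0^1\delta^{-2}{\rm d}s\le C,\qquad {\rm E}\int_t^{t^+}\delta^{-2}{\rm d}s\le C\,{\rm E}|\log\delta(x(t))| .
$$
Thus (i) follows from (ii).

To prove (ii), let $\rho^\epsilon_t$ be the density of the process killed on reaching $\{\delta=\epsilon\}$. It solves $\partial_t\rho^\epsilon=\mathcal L^*\rho^\epsilon$, has mass at most one, and initially vanishes outside $\mathcal K$. Local boundedness gives $\rho^\epsilon_t\le C$ on $\{\delta=d_1\}$ for all $t$, and on $\{\delta\ge d_1\}$ for $t\ge1/8$. By (22), $\delta^2-\delta^{2+\alpha/2}$ is a supersolution on $\{\delta<d_1\}$. Comparison and $\epsilon\to0$ yield $\rho_t\le C\delta^2$ for $t\ge1/8$.

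At each such time, $\rho_t\ge1/|\Omega|$ at some point, and the upper bound forces $\delta\ge c$ there. The Harnack inequality gives $\rho_t\ge c$ on $\{\delta\ge d_1\}$ for $t\ge1/4$. By (22),
$$
c'\delta^2\big(\min\{1,8t-3\}+\delta^{\alpha/2}\big)-\epsilon\delta^{3/2}
$$
is a subsolution on $\{\delta<d_1,\ t>1/4\}$. It is negative at $t=1/4$ and near $\partial\Omega$, and it lies below $\rho_t$ on $\{\delta=d_1\}$ for small $c'$. Comparison and $\epsilon\to0$ give $\rho_t\ge c\delta^2$ for $t\ge1/2$. The first- and zeroth-order coefficients of $\mathcal L^*$ are $O(\delta^{-1})$ and $O(\delta^{-2})$, so rescaled $W^{2,p}$ estimates give $|\nabla\rho_t|\le C\delta$ for $t\ge1$.

To prove (iii), let $\bar F\triangleq F-\rho_t(F)$. Let $U$ solve $(\partial_t+\mathcal L+\bar F)U=0$ on $\{\delta>\epsilon\}$, with zero lateral data and $U(s_2,\cdot)=1$. Extend $U$ by zero, and set $U_0\triangleq U-\rho_t(U)$. Since $U^2$ and its gradient vanish on the lateral boundary,
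$$
\frac{\rm d}{{\rm d}t}\rho_t(U^2)=\rho_t(\nabla U^\top a\nabla U)-4\rho_t(U)\rho_t(FU_0)-2\rho_t(\bar FU_0^2).
$$
Let $D\triangleq\|\delta\nabla U\|_2$. The first term is at least $cD^2$. Since $\rho_t\le Cd^2$ where $F\ne0$, (2) gives
$$
|\rho_t(FU_0)|\le Cd\,\rho_t(F^2)^{1/2}D,\qquad |\rho_t(\bar FU_0^2)|\le Cd^2\sup|F|\,D^2 .
$$
If $d^2\sup|F|$ is small, Young's inequality yields
$$
\frac{\rm d}{{\rm d}t}\rho_t(U^2)\ge-Cd^2\rho_t(F^2)\,\rho_t(U^2).
$$
By Grönwall's inequality, $\rho_{s_1}(U)\le\rho_{s_1}(U^2)^{1/2}$ is at most the right side of (9). By the Feynman–Kac formula, $\rho_{s_1}(U)$ increases to the left side as $\epsilon\to0$. ∎

### Proof of Lemma 3

Let $\mathcal L^u$ denote the generator with input $u$. For any $V\in\mathcal C^{1,2}$,
$$
\ell+(\partial_t+\mathcal L^u)V=\partial_tV+H[V]+\tfrac12|u+g_1^\top\nabla V|^2. \tag{26}
$$
Itô's formula with $V=v$ proves (11).

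Now take $V\triangleq-k\log(e^{-v/k}+1/T)$, and let $\varsigma\triangleq e^{-v/k}/(e^{-v/k}+1/T)$. Choose the constant $k\ge\sup\kappa_a$ so that $g_1g_1^\top-a/k\ge cI$. Then $|V|\le C\log T$ and $\varsigma\ge c\delta$. Differentiation gives
$$
\partial_tV+H[V]-\lambda=(1-\varsigma)\Big[|x-x_d|^2-\lambda+\frac\varsigma2\nabla v^\top\big(g_1g_1^\top-a/k\big)\nabla v\Big].
$$
Since $|\nabla v|\ge c/\delta$ near $\partial\Omega$, the bracket is nonnegative in a fixed collar. Outside that collar, $1-\varsigma\le C/T$. Hence the expression is at least $-C/T$ everywhere. Using (26), Itô's formula, localization and monotone convergence proves the first claim in (10).

This claim gives $J^*(t)\ge\int_0^t\lambda\,{\rm d}s-C\log T$ for $t\le T$. Applying (11) to $u^*$, which is escape-free by Lemma 2, gives $J^*(t)\le\int_0^t\lambda\,{\rm d}s+C$. The second claim in (10) follows. ∎

### Proof of Lemma 4

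Let $\rho_t$ be the density associated with $\bar{\mathcal L}$, starting from $x_0$. Set $\tilde v_0\triangleq\tilde v-\rho_t(\tilde v)$ and $W(t)\triangleq\rho_t(\tilde v_0^2)$. Lemma 1 gives $|\tilde v|\le C|\log\delta|$, $|\nabla\tilde v|\le C/\delta$, and $|\partial_t\tilde v|+|\nabla^2\tilde v|\le C/\delta^2$. Therefore $W$ is bounded on $[1,\infty)$, and
$$
\dot W=\rho_t(\nabla\tilde v^\top a\nabla\tilde v)+2\rho_t\big(\tilde v_0\,(\partial_t+\bar{\mathcal L})\tilde v\big).
$$
The integration by parts is justified by a cutoff at $\delta\asymp\epsilon$, whose error is $O(\epsilon\log^2\epsilon)$.

Substitute (12). The term $\hat\lambda-\lambda$ contributes zero. The vector field $\tilde v_0\rho_t\nabla\hat v$ vanishes at $\partial\Omega$, and Lemmas 1 and 2 bound its gradient by $C(\delta|\nabla\tilde v|+|\tilde v_0|)$. By (2), its $H_0^1$ norm is at most $C\|\delta\nabla\tilde v\|_2$. The last term of (12) contributes at most $C\|\hat a-a\|_2\|\tilde v_0\|_2$ in absolute value. Young's inequality and (2) give
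$$
\dot W\ge c\|\delta\nabla\tilde v\|_2^2-C\Delta^2\ge c'W-C\Delta^2 .
$$
If $W(t)>C\Delta^2/c'$ at some $t\ge1$, then $W$ grows exponentially, contradicting its boundedness. Hence $W\le C\Delta^2$. Integrating the first inequality over $[t,t+1]$ bounds the gradient term. Finally, $\hat u-u^*=-g_1^\top\nabla\tilde v+O(|\hat a-a|/\delta)$, which bounds the remaining term. ∎

### Proof of Lemma 5

Let $\rho\triangleq S^{-1}\int_I\rho_t\,{\rm d}t$, which satisfies the bounds of Lemma 2(ii). Define
$$
m_Q\triangleq d_Q^2h_Q^n,\qquad G_Q\triangleq\rho(p_Qp_Q^\top),\qquad \theta_Q\triangleq G_Q^{-1}\rho(p_Qf^\top),\qquad b\triangleq f-\sum_Q\theta_Q^\top p_Q .
$$
The eigenvalues of $G_Q$ are comparable to $m_Q$, so this polynomial projection is bounded in the supremum norm. Fix $\bar\theta$ so that $|\theta_Q|\le\bar\theta/2$ always. Taylor's theorem gives $|b|\le Ch_Q^\beta$ on $Q$, and by construction $\rho(p_Qb^\top)=0$. Since $Sm_Q\asymp h_Q^{-2\beta}$,
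$$
B\triangleq\sum_Qh_Q^{n+2\beta+2}\asymp\frac1S\sum_Q\frac{h_Q^2}{d_Q^2}\le\frac{C\,\Gamma(S)}S. \tag{27}
$$

*Linearization.* Define
$$
\xi_Q\triangleq\frac1S\int_Ip_Q\,(b\,{\rm d}t+g_2\,{\rm d}\omega)^\top,\qquad X_Q\triangleq\frac{|\hat G_Q-G_Q|+|\xi_Q|}{m_Q}.
$$
Apply (9), with $d=1$, to the entries of $\pm c(Sm_Q)^{-1/2}p_Qp_Q^\top$ and $\pm c(Sm_Q)^{-1/2}p_Qb^\top$. Apply the Burkholder–Davis–Gundy inequality to the stochastic integral. Since $\beta\ge1$, these bounds give
$$
{\rm E}X_Q^4\le C(Sm_Q)^{-2}\le Ch_Q^{2\beta+2}. \tag{28}
$$
If $X_Q\le c$, then $\hat\theta_Q$ is not reset and $\hat\theta_Q-\theta_Q=\hat G_Q^{-1}\xi_Q$. If $X_Q>c$, then $|\hat\theta_Q-\theta_Q|\le2\bar\theta$. In both cases,
$$
|\hat\theta_Q-\theta_Q-G_Q^{-1}\xi_Q|\le CX_Q^2 .
$$
Thus $\bar f-f=-b+f_{\rm lin}+f_{\rm rem}$, where $f_{\rm lin}\triangleq\sum_Q\xi_Q^\top G_Q^{-1}p_Q$ and ${\rm E}\|f_{\rm rem}\|_2^2\le CB$.

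*Bias.* Let $\phi\in H_0^1$. On a cell that is a cube, $\int_Qb\phi=\int_Qb\rho\,(\phi/\rho-k)$ for every constant $k$. The Poincaré inequality on $Q$ and the bound $|\nabla\rho|/\rho\le C/\delta$ give
$$
\Big|\int_Qb\phi\Big|\le Ch_Q^{\beta+1}\int_Q\Big(|\nabla\phi|+\frac{|\phi|}\delta\Big).
$$
On an enlarged cell, the same bound holds because $\delta\le Ch_Q$. The Cauchy–Schwarz inequality and (2) yield $\|b\|_{-1}^2\le CB$.

*Variance.* For $\phi\in H_0^1$, set $\Phi\triangleq\sum_Qp_Q^\top G_Q^{-1}\int p_Q\phi$. Then
$$
\int f_{\rm lin}\,\phi=\frac1S\int_I\Phi\,(b\,{\rm d}t+g_2\,{\rm d}\omega),\qquad \rho(\Phi b)=0 .
$$
Expanding (9) to second order in small multiples of a bounded function $F(x)$ shows that ${\rm Var}\int_IF\,{\rm d}t\le CS\rho(F^2)$. Together with the Itô isometry, this gives
$$
{\rm E}\Big|\int f_{\rm lin}\,\phi\Big|^2\le\frac CS\rho(\Phi^2)\le\frac CS\sum_Q\frac1{m_Q}\Big|\int p_Q\phi\Big|^2 .
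$$
By (3), $\|p_Q\|_{-1}^2\le C\iint_{Q\times Q}\mathcal G\le Ch_Q^n\nu_Q$. Summing over an orthonormal basis of $H_0^1$ therefore gives ${\rm E}\|f_{\rm lin}\|_{-1}^2\le C\,\Gamma(S)/S$.

By (7), $\|\hat f-f\|_{-1}\le2\|\bar f-f\|_{-1}+C/S$. Since $\Gamma(S)\ge c$, the preceding bounds and (27) prove the estimate for the drift.

*Diffusion.* On $Q$, each entry of $\hat a-a$ is within $Ch_Q^{\beta+1}$ of a polynomial $q^\top p_Q$. By (7), this polynomial has absolute value at most $C(h_Q^{\beta+1}+1/S)$ at every point of $Q$ visited during $I$. If $X_Q\le c$, the eigenvalues of $\hat G_Q$ are comparable to $m_Q$, so $|q|\le C(h_Q^{\beta+1}+1/S)$. If $X_Q>c$, use $|\hat a-a|\le C$ and ${\rm P}(X_Q>c)\le Ch_Q^{2\beta+2}$, which follows from (28). Hence
$$
{\rm E}\|\hat a-a\|_2^2\le C(B+S^{-2})\le C\,\Gamma(S)/S .\qquad∎
$$
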